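# How Jellyfish Take Equivariant Neural Networks Beyond Weisfeiler–Leman in Infinitely Many Independent Ways

Claude

*Autonomous unpublished manuscript*

## Abstract

The determinant map, drawn as a jellyfish, is what distinguishes the equivariant linear layers of the alternating group from those of the symmetric group. We use it to build a non-linear layer: a Pfaffian indexed by $k$-tuples, which takes polynomial time to evaluate for each fixed level $k$. For every power of two $k\ge2$, we construct pairs of $n$-vertex graphs that one layer of level $k$ separates. No network of tensor order at most $c_kn$ separates them otherwise, even with jellyfish layers of every other level, lower or higher. Moreover, no family of determinant or Pfaffian layers on tensors of bounded order computes all efficiently computable invariant polynomials. We also show that these polynomials are characterised by networks of bounded order together with one jellyfish and one exact division.

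## 1. Introduction

Permutation equivariant neural networks are usually assembled from equivariant linear maps between tensor powers of $\mathbb R^n$ and pointwise non-linearities. The linear maps are well understood. For the symmetric group $S_n$, they correspond to set partitions (Maron et al., 2019a). For the alternating group $A_n$, Pearce-Crump (2023), building on Comes (2020), showed that the only further ingredient is the determinant map, or *jellyfish*.

These networks have two known weaknesses. The linear jellyfish first appears at tensor order about $n/2$, which is too large to store. Also, networks of any fixed order are bounded by the Weisfeiler–Leman hierarchy, and so they miss graph properties that can be decided in polynomial time.

In this paper, we ask which layers are needed to compute every invariant polynomial that can be computed efficiently at all. Taking the determinant of a square feature matrix does not help. It uses two jellyfish, and two jellyfish cancel to give a polynomial in traces. A single jellyfish, attached to copies of one matrix, gives the Pfaffian. We show that single jellyfish provide infinitely many layers, none of which can be replaced by the others.

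Our main contributions are the following.

1. For every power of two $k\ge2$, we construct graphs that an efficient network separates with one jellyfish of level $k$. Every other level fails on them, up to tensor order linear in $n$ (Theorem 5.6).
2. We show that, for any two inputs that ordinary networks cannot separate, jellyfish readouts differ by at most a sign, and do so at no more than one level (Theorem 4.3).
3. We show that Pfaffians and determinants on arbitrary representations of bounded tensor order do not compute all efficient invariant polynomials (Theorem 6.1).
4. We characterise the efficient $S_n$-invariant and $A_n$-invariant polynomials as exact quotients of efficient networks (Theorem 6.2).

## 2. Preliminaries

We work over $\mathbb R$ and write $[n]=\{1,\dots,n\}$ and $V=\mathbb R^n$. A graph is identified with its adjacency matrix. An $S_n$ orbit on tuples splits under $A_n$ only if its tuples have at least $n-1$ distinct entries (Maron et al., 2019b; Pearce-Crump, 2023). Hence

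$$\operatorname{Hom}_{A_n}(V^{\otimes r},V^{\otimes s})=\operatorname{Hom}_{S_n}(V^{\otimes r},V^{\otimes s})\qquad\text{if } r+s\le n-2. \tag{1}$$

Let $N$ be even, and let $\det_N:(\mathbb R^N)^{\otimes N}\to\mathbb R$ be the jellyfish with $N$ legs. The Pfaffian of a skew-symmetric $N\times N$ matrix $A$ is

$$\operatorname{Pf}(A)=\frac{\det_N(A^{\otimes N/2})}{2^{N/2}(N/2)!}.$$

It satisfies $\operatorname{Pf}(A)^2=\det A$ and $\operatorname{Pf}(MAM^\top)=\det(M)\operatorname{Pf}(A)$, and it is multiplicative over direct sums.

For a finite group $G$, let $\bar R(G)$ be its real representation ring modulo $2$. A representation is zero in $\bar R(G)$ exactly when all of its real irreducible constituents have even multiplicity. We need two standard facts.

**Lemma 2.1.** *If $k$ is a power of two, then $U^{\otimes k}$ is equal in $\bar R(G)$ to the virtual representation with character $g\mapsto\operatorname{tr}(g^k\mid U)$.*

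*Proof.* The virtual representation $S^2U-\Lambda^2U$ has character $\operatorname{tr}(g^2\mid U)$ and is congruent to $U^{\otimes2}$. Squaring is additive modulo $2$, so the case $k=2$ holds for virtual representations too. Now iterate. ∎

**Lemma 2.2.** *Let $U$ be an orthogonal representation of $G$.*

1. *If $U=0$ in $\bar R(G)$, then some skew-symmetric orthogonal matrix on $U$ commutes with $G$.*
2. *Suppose that all real irreducibles of $G$ are absolutely irreducible. If $U\neq0$ in $\bar R(G)$, then every skew-symmetric matrix on $U$ that commutes with $G$ is singular.*

*Proof.* In the first case, $U$ is isometric to $U'\oplus U'$, and we take $\left(\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right)$. In the second, some isotypic component is $\rho\otimes\mathbb R^\mu$ with $\mu$ odd. By Schur's lemma, the matrix acts there as $I\otimes a$, where $a$ is skew-symmetric of odd size. ∎

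## 3. Group Equivariant Neural Networks

**Definition 3.1.** An *ordinary network of order $K$* is a finite sequence of *features*. Each feature is a function of the input with values in some $V^{\otimes r}$, $0\le r\le K$. The first feature is the input. Each later feature is obtained from earlier ones by

- **(L)** an $A_n$-equivariant affine map on their direct sum, or
- **(P)** an arbitrary function $\mathbb R^c\to\mathbb R$, applied entrywise to $c$ features of the same order.

The output is a feature of order $0$.

There is no bound on depth or width, and the weights may depend on $n$. By (1), every feature is $S_n$-equivariant if $2K\le n-2$. Outer products, index permutations, sums over indices and matrix products are all compositions of (L) and (P).

**Definition 3.2.** A family of networks, indexed by $n$, is *efficient* if its order is bounded, the number and degrees of its features are polynomially bounded, and (P) is used only to multiply two features. A family of polynomials is *efficient* if it has polynomially bounded degree and arithmetic circuits of polynomial size. No symmetry is required of these circuits.

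## 4. Jellyfish Layers

In this section and the next, $n$ is even. A *type* is a polynomial $f(t)=\sum_i a_it^i$ with non-negative integer coefficients and with $a_0$ even. It determines the $S_n$-set

$$\Omega_f=\bigsqcup_i\,[a_i]\times[n]^i,$$

which has even size $f(n)$ and which we order lexicographically. Thus $\mathbb R^{\Omega_f}$ is a layer space with $a_i$ channels of order $i$.

**Definition 4.1.** Let $(M^I)_{I\in[n]^r}$ be a family of $\Omega_f\times\Omega_f$ matrices whose blocks are features, of orders $r+i+i'$. The *jellyfish layer* of type $f$ returns the feature

$$Z_I=\operatorname{Pf}\big(M^I-(M^I)^\top\big).$$

Its *level* $\nu(f)$ is the least $i$ for which $a_i$ is odd, or $\infty$ if there is none. A *readout* is a jellyfish layer with $r=0$ that is applied to the features of an ordinary network.

In a network of order $K$, we have $r+2\deg f\le K$. The Pfaffian on $[n]^k$ has type $t^k$ and level $k$. Determinants are included, since $\operatorname{Pf}\left(\begin{smallmatrix}0&M\\-M^\top&0\end{smallmatrix}\right)=\pm\det M$.

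For $i\ge1$, an element $g\in O(n)$ acts on $V^{\otimes i}$ with determinant $\det(g)^{in^{i-1}}$. This equals $1$ when $i\geq2$. So every jellyfish layer is $A_n$-equivariant, and those of level at least $2$ are $S_n$-equivariant.

The following identity is classical.

**Lemma 4.2 (Two jellyfish cancel).** *For skew-symmetric $N\times N$ matrices $A$ and $B$,*

$$\operatorname{Pf}(A)\operatorname{Pf}(B)=[z^{N/2}]\exp\Big(\sum_{s\ge1}\frac{(-1)^{s-1}}{2s}\operatorname{tr}\big((B^\top A)^s\big)z^s\Big). \tag{2}$$

*Hence, if $A^I$ and $B$ are features on $\Omega_f$, then $\operatorname{Pf}(A^I)\operatorname{Pf}(B)$ can be obtained from them by ordinary layers of order $r+3\deg f$.*

*Proof.* By continuity, we may assume that $B$ is invertible. The polynomial $\operatorname{Pf}(B^{-\top}+zA)/\operatorname{Pf}(B^{-\top})$ has constant term $1$ and square $\det(I+zB^\top A)$. So it equals the exponential in (2). Its coefficient of $z^{N/2}$ is $\operatorname{Pf}(A)/\operatorname{Pf}(B^{-\top})$. Finally, $B^{-\top}=B^{-\top}BB^{-1}$ gives $\operatorname{Pf}(B^{-\top})=1/\operatorname{Pf}(B)$. ∎

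Taking $B$ constant shows that the Pfaffian is an efficient polynomial. If $\nu(f)=\infty$, then pairing the channels gives a constant, $S_n$-invariant $B$ with Pfaffian $\pm1$. So layers of level $\infty$ can be replaced by ordinary ones.

**Theorem 4.3 (One sign, one level).** *Let $X,X'$ be inputs that no ordinary network of order $3K$ separates. Every readout of order $K$ that separates them takes opposite, non-zero values on them. All such readouts have the same level, and it is finite.*

*Proof.* The square of a readout is ordinary by Lemma 4.2, which gives the first claim. The level is finite by the previous paragraph.

Suppose that $\operatorname{Pf}(A)$ and $\operatorname{Pf}(B)$ both separate $X$ and $X'$, with types $f,g$ and levels $a<b$. Write $f\equiv t^af_1$ and $g\equiv t^bg_1$ modulo $2$, where $f_1,g_1$ have coefficients in $\{0,1\}$ and constant term $1$. The type

$$h=f\cdot t^{b-a}g_1+g\cdot f_1$$

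has even coefficients and degree at most $K$. The matrix $(A\otimes I)\oplus(B\otimes I)$ on $\Omega_h$ has Pfaffian

$$\pm\operatorname{Pf}(A)^{n^{b-a}g_1(n)}\operatorname{Pf}(B)^{f_1(n)},$$

with a sign that does not depend on the input. The first exponent is even and the second is odd, so this Pfaffian separates $X$ and $X'$. But it has level $\infty$, so an ordinary network of order $3K$ computes it. This is a contradiction. ∎

## 5. Independence of the Levels

We now show that every power of two occurs as the level in Theorem 4.3, and that deep use of the other levels cannot replace it. Fix $k=2^j$ with $j\ge1$.

### 5.1. Tree Groups

Let $P_s$ be the automorphism group of the complete rooted binary tree of height $s\ge1$. It has order $2^{2^s-1}$, and its action on the leaves makes it a Sylow $2$-subgroup of $S_{2^s}$. Let $W_s$ be its permutation representation on the leaves. For $1\le i\le s$, let $\chi_i(g)$ be the sign of the permutation that $g$ induces at depth $i$.

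**Lemma 5.1.**

1. *The $\chi_i$ generate a group $\Xi_s$ of $2^s$ characters.*
2. *The product $\prod_{i=1}^s(1-\chi_i(g))$ is $2^s$ if $g$ is a single cycle on the leaves. Otherwise the product is $0$ and $g^{2^{s-1}}=1$.*
3. *In $\bar R(P_s)$, we have $W_s^{2^s}=0$ and $W_s^{2^{s-1}}=\sum_{\chi\in\Xi_s}\chi\neq0$.*
4. *All real irreducibles of $P_s$ are absolutely irreducible.*

*Proof.* Exchanging the two subtrees below one vertex of depth $i-1$ is odd at depth $i$ and even at every other depth. This proves 1.

A single cycle on the leaves is a single cycle, and hence odd, at every positive depth. Conversely, suppose that $g$ is a single cycle at depth $i-1$. At depth $i$ it is either one cycle, which is odd, or two cycles of equal length, which is even. By induction, $g$ is a single cycle on the leaves if all $\chi_i(g)=-1$. All cycle lengths are powers of two, so 2 follows.

Thus $g^{2^{s-1}}$ fixes $2^s-\prod_i(1-\chi_i(g))$ leaves, and $g^{2^s}$ fixes $2^s$ leaves. Lemma 2.1 gives 3.

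Finally, $P_{s+1}=P_s\wr C_2$. Each of its complex irreducibles is either induced from some $\rho\boxtimes\rho'$, or extends some $\rho\boxtimes\rho$ by plus or minus the swap. By induction, all of them are realisable over $\mathbb R$, which proves 4. ∎

### 5.2. The Graphs

We use the following fact about random regular graphs (Hoory et al., 2006, Section 4.6). For every $d\ge3$ there is a $\delta\in(0,1]$ such that, for all large even $m$, some $d$-regular graph on $m$ vertices satisfies:

$$\text{every set of }\tau\le\delta m\text{ vertices spans at most }5\tau/4\text{ edges.} \tag{3}$$

Let $\mathcal B$ be such a graph with $d=2k-1$, and let $E$ be its edge set. At each vertex $v$, choose a bijection $e\mapsto\chi_{v,e}$ from the edges at $v$ to the non-trivial elements of $\Xi_{j+1}$.

Let $H=P_{j+1}\times P_j$. It acts faithfully on the set $Q$ of the $3k$ leaves of the two trees. We view each $\chi_{v,e}$ as a character of $H$ through the first factor. The larger tree will make level $k$ useful, and the smaller tree will make all lower levels vanish.

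For $\epsilon\in\{\pm1\}^E$, define a connected simple graph $X_\epsilon$ as follows.

- **Gadgets.** For each vertex $v$ of $\mathcal B$, take a copy $Q_v$ of $Q$, a copy $R_v$ of $H$, and a further copy $R_v^q$ of $H$ for each $q\in Q$. We call these sets *fibres*. Join $g\in R_v^q$ to $g\in R_v$ and to $gq\in Q_v$.
- **Links.** For each edge $e=uv$ of $\mathcal B$, join $g\in R_u$ to $h\in R_v$ exactly when $\chi_{u,e}(g)\chi_{v,e}(h)=\epsilon_e$.
- **Markers.** List the fibres as $C_1,\dots,C_L$. Add a path $\rho_0,\rho_1,\dots,\rho_L$ and a vertex $z$. For $c\ge1$, join $\rho_c$ to $z$ and to all of $C_c$.

The number $n$ of vertices is even, and $n=\Theta(m)$ for fixed $k$.

The group $\Gamma=H^m$ acts on the gadgets from the left and fixes the markers. Put $\theta_e(\gamma)=\chi_{u,e}(\gamma_u)\chi_{v,e}(\gamma_v)$ for $e=uv$. Then

$$\gamma\cdot X_\epsilon=X_{\gamma\epsilon},\qquad\text{where }(\gamma\epsilon)_e=\theta_e(\gamma)\epsilon_e. \tag{4}$$

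For a tuple $I$ of vertices, let $S(I)$ be the set of vertices of $\mathcal B$ whose gadgets meet $I$.

### 5.3. What Ordinary Networks Compute

**Proposition 5.2.** *If $2\le K\le\delta m/12$, then the output of an ordinary network of order $K$ is the same on every $X_\epsilon$.*

*Proof.* By (1), all features are $S_n$-equivariant. Expand an entry $Z_I(X_\epsilon)$ in the monomials $\epsilon^F=\prod_{e\in F}\epsilon_e$, where $F\subseteq E$. By (4), this entry is unchanged by every $\gamma$ that is trivial on $S(I)$. So each $F$ in the expansion satisfies

$$\prod_{e\in F,\ e\ni v}\chi_{v,e}=1\qquad\text{for all }v\notin S(I). \tag{5}$$

The characters at $v$ are distinct, non-trivial and of order two. Hence each $v\notin S(I)$ has degree $0$ or at least $3$ in $F$.

Let $\tau(F)$ be the number of endpoints of $F$. If $F$ satisfies (5) and $\tau(F)\le\delta m$, then (3) gives $3(\tau(F)-|S(I)|)\le2|F|\le\frac52\tau(F)$. Therefore

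$$\tau(F)\le6|S(I)|\le6K. \tag{6}$$

Call $F$ *admissible for $I$* if it satisfies (5) and $\tau(F)\le6K$. The symmetric difference of two admissible sets satisfies (5) and has at most $12K\le\delta m$ endpoints, so it is admissible by (6). Hence the admissible monomials span an algebra $\mathcal A_I$ that contains the constants.

We show by induction that $Z_I\in\mathcal A_I$ for every feature $Z$. This holds for the input, whose entries involve at most one $\epsilon_e$. A layer (L) takes linear combinations, so it preserves the bound $\tau(F)\le6K$, and (5) always holds. A layer (P) agrees with a polynomial on the finitely many values that it receives, so it preserves $\mathcal A_I$.

For the output, $S(I)$ is empty, and (6) forces $F=\emptyset$. ∎

**Proposition 5.3.** *Fix $s\ge1$. Let $T\in V^{\otimes s}$ be $\Gamma$-invariant, and let $T^e\in V^{\otimes s}$ satisfy $\gamma T^e=\theta_e(\gamma)T^e$ for each $e\in E$. Then some efficient ordinary network of order $2s+2$ has a feature whose value on every $X_\epsilon$ is $T+\sum_e\epsilon_eT^e$.*

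*Proof.* Write $\mathbf 1_C$ for an indicator vector and $\odot$ for the entrywise product. For large $m$, each of $z$ and $\rho_0$ is the only vertex of its degree. So $\mathbf 1_z$ and $\mathbf 1_{\rho_0}$ are obtained from the degree vector by interpolation. With $y=X\mathbf 1_z$, we have

$$\mathbf 1_{\rho_1}=X\mathbf 1_{\rho_0},\qquad \mathbf 1_{\rho_{c+1}}=y\odot(X\mathbf 1_{\rho_c}-\mathbf 1_{\rho_{c-1}}),$$

$$\mathbf 1_{C_c}=(\mathbf 1-y-\mathbf 1_z-\mathbf 1_{\rho_0})\odot X\mathbf 1_{\rho_c}.$$

The degree grows additively at each step, so it stays polynomially bounded. We can now form the block $X[C,C']$ between any two fibres, padded with zeros.

For a vertex $x$ of the gadget at $v$, let $M^x_{g,i}$ be $1$ if $g\in R_v$ and $i=gx$, and $0$ otherwise. These matrices are features:

- For $q\in Q_v$, we have $M^q=X[R_v,R_v^q]\,X[R_v^q,Q_v]$.
- For $h\in R_v$, we have $M^h=\bigodot_{q}M^{hq}(M^q)^\top$, because $H$ is faithful on $Q$.
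- For the copy of $h$ in $R_v^q$, the matrix is $M^hX[R_v,R_v^q]$.

For $e=uv$, the feature $D^e=2X[R_u,R_v]-\mathbf 1_{R_u}\mathbf 1_{R_v}^\top$ has entries $\epsilon_e\chi_{u,e}(g)\chi_{v,e}(h)$ on $R_u\times R_v$ and vanishes elsewhere.

Averaging over $\Gamma$ gives

$$\epsilon_eT^e=\sum_{J\in[n]^s}T^e_J\;\mathbb E_\gamma\big[\epsilon_e\theta_e(\gamma)\mathbf 1_{\gamma J}\big].$$

Let $J=(x_1,\dots,x_s)$, let $v_a$ index the gadget containing $x_a$, and put $S=S(J)\cup\{u,v\}$. The $(i_1,\dots,i_s)$ entry of the expectation is

$$|H|^{-|S|}\sum_{(g_w)\in[n]^S}D^e_{g_u,g_v}\prod_{a=1}^sM^{x_a}_{g_{v_a},i_a},$$

where the factor for a marker $x_a$ is read as $\mathbf 1_{x_a}(i_a)$. This contraction uses at most $2s+2$ indices. We treat $T$ in the same way, with $S=S(J)$ and without $D^e$. In total, there are $n^s(|E|+1)$ contractions. ∎

### 5.4. What the Jellyfish Compute

**Proposition 5.4.** *Some efficient ordinary network of order $4k+2$ has a feature whose value on $X_\epsilon$ is a skew-symmetric orthogonal matrix $A_\epsilon$, indexed by $[n]^k$, with*

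$$\operatorname{Pf}(A_\epsilon)=\prod_{e\in E}\epsilon_e.$$

*Proof.* Let $\gamma\in\Gamma$. By Lemma 5.1, $\gamma^k$ is trivial on the gadget at $v$ unless the first component of $\gamma_v$ is a $2k$-cycle. In that case it moves exactly the $2k$ leaves of the larger tree and all points of the $3k+1$ copies of $H$. This is $2k\omega$ points, where $\omega=1+(3k+1)|H|/2k$. The integer $\omega$ is odd, since $|H|=2^{3k-2}$. Therefore

$$\operatorname{tr}(\gamma^k\mid V)=n-\omega\sum_v\prod_{i=1}^{j+1}\big(1-\chi_i(\gamma_v)\big).$$

As $n$ and $m$ are even, Lemma 2.1 gives

$$V^{\otimes k}=\sum_v\sum_{e\ni v}\chi_{v,e}\qquad\text{in }\bar R(\Gamma). \tag{7}$$

The terms on the right are distinct characters of $\Gamma$. Choose a unit vector $\xi_{v,e}\in V^{\otimes k}$ transforming by each of them. These vectors are mutually orthogonal, and by (7) their orthogonal complement is zero in $\bar R(\Gamma)$. Lemma 2.2 gives an invariant skew-symmetric orthogonal matrix $T$ on this complement, which we extend by zero.

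Orient the edges of $\mathcal B$ and put

$$A_\epsilon=T+\sum_{e=uv}\epsilon_e\big(\xi_{u,e}\xi_{v,e}^\top-\xi_{v,e}\xi_{u,e}^\top\big).$$

This is a feature, by Proposition 5.3 with $s=2k$. In an orthonormal basis that does not depend on $\epsilon$, it is the direct sum of $T$ and the blocks $\left(\begin{smallmatrix}0&\epsilon_e\\-\epsilon_e&0\end{smallmatrix}\right)$. Hence $\operatorname{Pf}(A_\epsilon)=\pm\prod_e\epsilon_e$ with a fixed sign. Reversing one edge, if necessary, makes the sign positive. ∎

**Proposition 5.5.** *Let $|S(I)|\le m-j$. There is a group $G$ that fixes $I$, acts by automorphisms on every $X_\epsilon$, and has the following property. If $\nu(f)<k$, then every $G$-invariant skew-symmetric matrix on $\Omega_f$ is singular.*

*Proof.* Choose $j$ gadgets outside $S(I)$. In the $s$-th of them, take the subgroup $P_s$ of the second factor of $H$ that acts on one subtree of height $s$. Let $G=P_1\times\dots\times P_j$. All $\theta_e$ are trivial on $G$, so $G$ acts by automorphisms.

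Each copy of $H$ in the $s$-th gadget is an even number of regular $P_s$-orbits. The number of fixed points of $G$ is also even. Hence

$$V=W_1+\dots+W_j\qquad\text{in }\bar R(G)=\bigotimes_s\bar R(P_s).$$

By Lemma 5.1, $V^k=0$ and

$$V^{k-1}=\prod_{i=0}^{j-1}V^{2^i}=\prod_{i=0}^{j-1}\ \sum_{s>i}W_s^{2^i}.$$

Write $\bar R(P_s)=\mathbb F_2\oplus\mathfrak a_s$, where $\mathfrak a_s$ is the ideal of elements of even dimension. Note that $W_s\in\mathfrak a_s$. A term of the expanded product contributes to $\mathfrak a_1\otimes\dots\otimes\mathfrak a_j$ only if it uses every $s$ exactly once. The condition $s>i$ then forces $s=i+1$ for all $i$. So this component of $V^{k-1}$ is $\bigotimes_sW_s^{2^{s-1}}$, which is non-zero.

The minimal polynomial of $V$ over $\mathbb F_2$ is therefore $t^k$. If $\nu(f)<k$, then $\mathbb R^{\Omega_f}=f(V)$ is non-zero in $\bar R(G)$, and Lemma 2.2 applies. ∎

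These results combine to give our main theorem.

**Theorem 5.6.** *For every power of two $k\ge2$, there is a $c_k>0$ such that, for infinitely many $n$, there are connected simple graphs $X,X'$ on $n$ vertices with the following properties.*

1. *An efficient $S_n$-invariant network of order $4k+2$, whose only jellyfish is a readout of type $t^k$, returns $1$ on $X$ and $-1$ on $X'$.*
2. *Every network of order at most $c_kn$, with any number of jellyfish layers of levels other than $k$, returns the same value on $X$ and $X'$.*

*Proof.* Let $X$ be the graph with all $\epsilon_e=1$, and let $X'$ have exactly one $\epsilon_e=-1$. Part 1 is Proposition 5.4.

For part 2, put $K'=\lfloor\delta m/12\rfloor$ and take $m$ large. Consider a network of order $K\le K'/2$. We replace its jellyfish layers, from first to last, by ordinary layers of order at most $K'$, without changing any of its original features on any $X_\epsilon$.

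Let the current layer have type $f$ and skew-symmetric inputs $A^I$. By induction, these are features of an ordinary network of order $K'$, so they are $S_n$-equivariant.

Suppose that $\nu(f)<k$. By equivariance, $A^I(X_\epsilon)$ is invariant under the group in Proposition 5.5. Its Pfaffian is therefore $0$, and we replace the layer by zero.

Suppose that $\nu(f)>k$. Pair off as many channels of $\Omega_f$ as possible, so that every unpaired channel has order $i>k$. Define a block diagonal matrix $B_\epsilon$ by placing $\left(\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right)$ on each pair and $A_\epsilon\otimes I_{n^{i-k}}$ on each unpaired channel. This is a feature of an ordinary network of order $K'$. Since $n^{i-k}$ is even, $\operatorname{Pf}(B_\epsilon)$ is a sign that does not depend on $\epsilon$. Lemma 4.2 now computes $\operatorname{Pf}(A^I)$ on every $X_\epsilon$ with ordinary layers of order at most $3K/2$.

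We end with an ordinary network of order $K'$, and Proposition 5.2 applies. Since $n=\Theta(m)$, the theorem follows. ∎

**Remark 5.7.** Ordinary networks simulate the Weisfeiler–Leman test of the corresponding dimension (Maron et al., 2019c). So that test needs dimension $\Omega(n)$ to separate $X$ and $X'$.

**Remark 5.8.** The Pfaffian on $[n]^k$ is also an efficient $O(n)$-invariant polynomial of tensors of order $2k$. Networks built from $O(n)$- or $SO(n)$-equivariant linear layers, tensor products and scalar non-linearities are ordinary networks. Composing with Proposition 5.4 shows that, for the values of $k$ and $n$ above, they need order $\Omega(n)$ to approximate this Pfaffian with error less than $1$ on skew-symmetric orthogonal matrices.

## 6. Adding Other Representations and Division

### 6.1. Other Representations

One might hope to escape Theorem 5.6 by indexing the Pfaffian differently, for example by unordered tuples. Let $U\subseteq\mathbb R^{\Omega_f}$ be any $S_n$-subrepresentation of even dimension, with a chosen orthonormal basis. A *generalised jellyfish layer of degree $\deg f$* returns the Pfaffian of the compression of $M^I-(M^I)^\top$ to $U$. It is $A_n$-equivariant, because $\det U$ is either trivial or the sign. These layers include determinants between non-isomorphic representations of equal dimension.

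**Theorem 6.1.** *For every $d$ and every sufficiently large power of two $k$, part 2 of Theorem 5.6 remains true when all generalised jellyfish layers of degree at most $d$ are also allowed.*

*Proof.* For $n$ large in terms of $d$, every irreducible constituent of $V^{\otimes i}$, $i\le d$, is an integer combination of the Schur functors $S_\mu(V)$ with $|\mu|\le d$ (Assaf & Speyer, 2020). Let $\lambda^i$ denote the exterior power operations on virtual representations. Schur functors are integer polynomials in exterior powers, and $\Lambda^iV=\sum_a\binom n{i-a}\lambda^a(V-n)$. Hence

$$U=\phi[V-n],\qquad\text{where }\phi[x]=\phi(\lambda^1x,\dots,\lambda^dx)$$

for an integer polynomial $\phi$ of degree at most $d$.

There are finitely many such $\phi$ modulo $2$. Call $\phi$ *visible* if $\phi[W_s-2^s]\ne0$ in $\bar R(P_s)$ for some $s$. Choose $k=2^j>d$ so large that every visible $\phi$ has a witness $s\le j$. We extend the induction in the proof of Theorem 5.6 to a layer on $U$.

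Suppose that $\phi$ is visible, with witness $s\le j$. Place $P_s$ in the smaller tree of a gadget outside $S(I)$. On this group of automorphisms,

$$V-n=(W_s-2^s)+\mu x,$$

where $x$ is the regular representation minus its dimension, and $\mu$ is divisible by $|P_{j+1}|$. This is a power of two greater than $d$, so

$$\Big(\sum_i\lambda^i(x)z^i\Big)^{\mu}\equiv1\pmod{2,\ z^{d+1}}.$$

Hence $U=\phi[W_s-2^s]\neq0$ in $\bar R(P_s)$. By Lemma 2.2, the layer returns zero.

Suppose that $\phi$ is not visible. The $2$-group $\Gamma$ embeds in some $P_s$ with $2^s\ge n$, in such a way that $W_s-2^s$ restricts to $V-n$. So $U=0$ in $\bar R(\Gamma)$. Lemma 2.2 gives a $\Gamma$-invariant skew-symmetric orthogonal matrix $B$ on $U$, independent of $\epsilon$. Its extension by zero is a feature, by Proposition 5.3. The traces in (2) are the same on $U$ as on $\mathbb R^{\Omega_f}$, so ordinary layers compute the Pfaffian on every $X_\epsilon$. ∎

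### 6.2. Division

No bound on the degree of the jellyfish therefore suffices for all efficient invariant polynomials. We now show that one exact division of polynomials does suffice.

For $X\in V^{\otimes l}$, put $x_i=X_{i,\dots,i}$. Let $\Phi(x)=(x_i^{a-1})_{a,i\in[n]}$ and $\Delta=\det\Phi(x)$. For even $n$, $\Delta$ is, up to sign, a readout of type $t+n$, which has level $1$.

**Theorem 6.2.** *Fix $l\ge1$. A family of $A_n$-invariant polynomials $p$ on $V^{\otimes l}$ is efficient if and only if there is a polynomial identity*

$$D\,p=N_++\Delta N_-,$$

*where $N_+$, $N_-$ and $D\neq0$ are outputs of efficient, $S_n$-invariant, ordinary networks of order $l$. If $p$ is $S_n$-invariant, then we may take $N_-=0$.*

*Proof.* The "if" direction follows from Strassen (1973): over an infinite field, a polynomial of degree $d$ with a circuit of size $s$ that uses division has a division-free circuit of size polynomial in $s$ and $d$.

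Conversely, first let $p$ be efficient and $S_n$-invariant, of degree $d$. Its homogenisation $\tilde p(X,h)=h^dp(X/h)$ is also efficient. Take independent variables $y\in\mathbb R^n$, $Y\in\mathbb R^{n^l}$ and $h$. The polynomial

$$\tilde p\big((\Phi(y)^\top)^{\otimes l}Y,\ h\big) \tag{8}$$

is efficient. It is symmetric in $y$, because permuting $y$ acts on the first argument by a permutation. So it equals $q(\sigma(y),Y,h)$, where $\sigma$ lists the elementary symmetric polynomials and $\deg q$ is at most the degree $d'$ of (8).

The polynomial $q$ is efficient, by the following argument of Bläser and Jindal (2019). Let $F_\sigma$ be the monic polynomial whose roots have elementary symmetric values $\sigma$, and put $\sigma^0=\sigma(1,\dots,n)$. The root near $i$ is a power series in $\sigma-\sigma^0$. Starting from $y_i=i$, each step

$$y_i\leftarrow y_i-F_\sigma(y_i)/F'_{\sigma^0}(i)$$

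gains one order of accuracy. After $d'$ steps, substitute the results into (8) and keep the terms of degree at most $d'$ in $\sigma-\sigma^0$. This gives a circuit of polynomial size for $q$. By the usual homogenisation of circuits, we may assume that all of its gates have polynomially bounded degree.

Now let $\Phi=\Phi(x)$ and

$$Y(X)=\big(\operatorname{adj}(\Phi\Phi^\top)\,\Phi\big)^{\otimes l}X.$$

The entries of $\Phi\Phi^\top$ are power sums of $x$. The entries of $\Phi^{\otimes l}X$ are the sums $\sum_Ix_{i_1}^{a_1-1}\cdots x_{i_l}^{a_l-1}X_I$. All of these are invariant scalar features of an efficient network of order $l$. From them, $Y(X)$, $\sigma(x)$ and $\Delta^2=\det(\Phi\Phi^\top)$ are obtained by efficient arithmetic on scalars.

Since $\Phi^\top\operatorname{adj}(\Phi\Phi^\top)\Phi=\Delta^2I$, we get

$$\Delta^{2ld}\,p(X)=q\big(\sigma(x),Y(X),\Delta^{2l}\big),$$

as required.

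If $p$ is only $A_n$-invariant, choose a transposition $\pi$ and put $p_\pm=(p\pm p\circ\pi)/2$. Then $p_+$ and $\Delta p_-$ are efficient and $S_n$-invariant. Apply the first case to both, and use $\Delta^2p=\Delta^2p_++\Delta\cdot(\Delta p_-)$. ∎

**Remark 6.3.** The polynomial in part 1 of Theorem 5.6 is thus a quotient of two efficient ordinary networks of order $2$. In every such quotient, the numerator and the denominator vanish on both $X$ and $X'$. So exact division of polynomials is strictly stronger than dividing two outputs, which (P) already allows.

## 7. Related Work

Jellyfish were introduced by Comes (2020) and brought to neural networks by Pearce-Crump (2023), in both cases as linear maps. Determinant and Pfaffian readouts indexed by single particles are used to impose antisymmetry on neural wave functions (Pfau et al., 2020; Gao & Günnemann, 2024). These correspond to level $1$.

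The relationship between tensor order and the Weisfeiler–Leman hierarchy is developed by Maron et al. (2019c) and Geerts and Reutter (2022). Our graphs adapt the parity construction of Cai, Fürer and Immerman (1992). The new ingredient is the use of non-abelian tree groups, which place the parity in a prescribed tensor power. The proof of Proposition 5.2 follows the width arguments of Ben-Sasson and Wigderson (2001) and Grigoriev (2001). Discrete operations such as rank modulo $2$ are known to go beyond Weisfeiler–Leman (Dawar et al., 2009). Our layers differ in being polynomials that are equivariant on all real inputs.

Dawar and Wilsenach (2020) showed that the determinant has small symmetric circuits and that the permanent does not. Dawar, Pago and Seppelt (2025) characterised symmetric circuits of polynomial orbit size by patterns of bounded treewidth. Grochow and Urisman (2026) related symmetric algebraic circuits to Weisfeiler–Leman.

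Dwivedi, Pago and Seppelt (2026) showed, under a parameterised hardness assumption, that a homomorphism polynomial is efficient exactly when its pattern has bounded treewidth. Bhattacharyya (2026) showed that symmetry costs few extra parameters for Boolean-input targets that are invariant under colour refinement. Theorems 5.6 and 6.1 show that, for general invariant polynomials, infinitely many independent obstructions remain.

Theorem 6.2 extends the theorem of Bläser and Jindal (2019) from vectors to tensors. It uses the familiar idea that distinct diagonal entries provide a generic frame, which appears, for example, in Dym and Gortler (2022).

## 8. Conclusion

We turned the jellyfish into an efficient non-linear layer and attached a level to it. At every power of two $k\ge2$, level $k$ separates graphs that all other levels together cannot separate below linear tensor order. No family of Pfaffian or determinant layers of bounded degree computes all efficient invariant polynomials. Networks of bounded order do characterise these polynomials once they are given one jellyfish of level $1$ and one exact division.

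## A. The Case $k=2$

Here $\mathcal B$ is cubic, and $P_2$ is the dihedral group of order $8$ acting on four leaves. Write $1,a,b,ab$ for its linear characters, with $a=\chi_1$, and $\rho$ for its two-dimensional irreducible. Then $W_2=1+a+\rho$ and

$$W_2\otimes W_2=3\cdot1+3a+b+ab+4\rho.$$

In $V\otimes V$, the terms between different orbits come in transposed pairs. The squares of all other non-trivial orbits have even multiplicities, and the trivial representation occurs an even number of times in total.

Each gadget is therefore left with three unpaired lines, $a$, $b$ and $ab$, one for each of its edges. Pairing these lines along the edges of $\mathcal B$ uses each $\epsilon_e$ exactly once, so the Pfaffian is their product.

## B. Limitations and Feasibility

For fixed $k$, a Pfaffian on $[n]^k$ takes $O(n^{3k})$ arithmetic operations by elimination. The constants in our construction grow quickly with $k$, and we have not optimised the order $4k+2$. Our results concern expressive power and say nothing about training.

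The graphs in Theorem 5.6 are designed for their level. We do not claim that jellyfish layers separate all graphs, or the original Cai–Fürer–Immerman graphs. We also do not know whether the conclusion of Theorem 5.6 can hold for a level that is not a power of two.
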